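# Minimax Limits of the Push-Out Leibniz Approach for Bounded Black-Box Sample Performances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The push-out Leibniz approach of Ren and Fu expresses a first derivative as a likelihood ratio term plus a surface integral, which can be sampled with additional simulation runs. We determine how much additional runs can achieve. The performance is an unknown bounded function of a random vector with a known, compactly supported density, and the mean squared error is averaged over the parameter. Under a condition that excludes point masses in the derivative, we characterize the minimax error of all adaptive estimators with $N$ runs up to a factor $e$. The rate $1/N$ is then attainable exactly when the derivative is a signed measure with square-integrable total variation. If the density behaves like $(\text{distance})^{\beta-1}$, $0<\beta\le1$, at a smooth boundary whose motion has constant rank $r$, derivatives of order $k<\beta+r/2$ have minimax error of order $N^{-1+2(k-\beta)/r}$. Examples show that rough supports, singular Jacobians and second derivatives can each force a polynomial loss, even though the derivative exists for every bounded performance.

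## 1 INTRODUCTION

Let $X$ have density $f(x,\theta)$ on a compact set $\Omega\subset\mathbb R^n$, and let the output sample performance be $\varphi(g(X,\theta))$. The map $g$ is smooth with values in $\mathbb R^n$, while $\varphi$ is bounded and may be discontinuous. The goal is to estimate derivatives of
$$F_\varphi(\theta)=\mathbb E(\varphi(g(X,\theta))).$$
The push-out method (Rubinstein 1992) and the generalized likelihood ratio (GLR) method (Peng et al. 2018) do this without differentiating $\varphi$. For scalar $\theta$ and invertible $g$, Ren and Fu (2024) use the Leibniz integral rule to obtain
$$F_\varphi'(\theta)=\int_\Omega\varphi(g)\,(d+l)\,f\,dx+\int_{\partial\Omega}\varphi(g)\,s^T\vec n\,f\,ds,\tag{1}$$
where $s=J_g^{-1}\partial_\theta g$, $d=-\operatorname{div}(fs)/f$, $l=\partial_\theta\log f$, and $\vec n$ is the outward normal. Puchhammer and L'Ecuyer (2022) give a related formula for density estimation. Sampling the two integrals with $N$ runs gives mean squared error (MSE) $O(1/N)$, uniformly over $|\varphi|\le1$. We ask whether any method can keep this guarantee when $\partial\Omega$ is rough, when $J_g$ is invertible only almost everywhere (a.e.), or when higher derivatives are needed.

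As a toy example, take $X$ uniform on the unit ball and $g(x,\theta)=x+\theta$ with $\theta\in\mathbb R^n$. Only the surface integral remains in (1), and it gives the estimator used by Flaxman et al. (2005):
$$\nabla F_\varphi(\theta)=n\,\mathbb E(\varphi(\theta+W)W),\qquad W\text{ uniform on the unit sphere}.$$
A second application of the Leibniz rule would differentiate $\varphi$. However, the Fourier transform of the ball is $O(|\xi|^{-(n+1)/2})$, so for $n\ge3$ the weak Hessian is locally square integrable for every bounded $\varphi$. One might therefore hope for a better formula. We show that the best possible MSE for the Hessian is of order $N^{-1+2/(n-1)}$ when $n\ge4$, and does not tend to zero when $n=3$.

This is a consequence of a general result, Theorem 1. Under two regularity conditions, it shows that sampling from an approximate weak derivative is optimal up to a factor $e$, for every budget and among all adaptive estimators. Errors are averaged over $\theta$ after $\varphi$ has been fixed, so the lower bounds do not come from exceptional parameter values.

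Ren et al. (2025) develop the Leibniz framework further. Fu (2026) obtains unbiased higher-order estimators for a single-server queue, and Lakshtanov (2026) computes boundary corrections for discontinuous payoffs. The last two use the form of the performance, whereas (1), like a weak derivative (Pflug 1989), needs only its values. Lower bounds for one fixed integral are classical (Bakhvalov 1959; Mathé 1995), and they already indicate that $1/N$ is optimal at a fixed $\theta$ where (1) holds. Our main concern is derivatives that are not integrals against any finite measure. Work on parametric integration (Heinrich and Sindambiwe 1999; Heinrich 2023) recovers a whole function of the parameter from one budget, and there adaptive sampling can gain a power of $N$. Novak (1992) studies optimal linear randomized methods in Hilbert spaces, and Donoho (1994) proves near-optimality of affine estimators in Gaussian noise. To our knowledge, the characterization and the slower rates proved here are new.

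Section 2 defines the problem and states the general bound. Section 3 evaluates it for moving boundaries. Section 4 gives examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 A LOWER BOUND FOR ALL BLACK-BOX DERIVATIVE ESTIMATORS

Let $\Theta\subset\mathbb R^p$ be bounded and open, let $\pi$ be the uniform distribution on $\Theta$, and write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Suppose that $Y=g(X,\theta)$ has a density $f_Y(y,\theta)$, supported in a fixed compact subset of the interior of a closed cube $K\subset\mathbb R^n$. Supremum norms are taken over $K$. Fix a multi-index $\alpha$ with $|\alpha|=k\ge1$, and set
$$D_\theta(\varphi)=\partial_\theta^\alpha F_\varphi(\theta).$$
We use two conditions.

- **(A1)** For smooth $\varphi$, we have $F_\varphi\in C^k(\Theta)$ and $\sup_\theta|D_\theta(\varphi)|\le C\|\varphi\|_{C^k(K)}$.
- **(A2)** For each $\chi\in C_c^\infty(\mathbb R^n)$, we have $\sup_{\theta,z}|D_\theta(\chi((\cdot-z)/\delta))|\to0$ as $\delta\to0$.

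Call the model *regular* if $f$ and $g$ are smooth on a neighborhood of $\Omega\times\overline\Theta$ and each $g(\cdot,\theta)$ is a diffeomorphism. This places no condition on $\partial\Omega$. In a regular model, differentiation under the integral over $\Omega$ gives (A1) and bounds the supremum in (A2) by $O(\delta^{n-k})$. Both conditions therefore hold if $n>k$. Condition (A2) excludes point masses, such as the surface term in (1) for $n=1$, which can be evaluated exactly.

Let $\mathcal B$ be the set of Borel functions with $|\varphi|\le1$. For these functions, $D_\theta(\varphi)$ denotes the distributional derivative in $\theta$. A *run* evaluates $\varphi$ at one point. An *estimator* is a measurable randomized procedure that knows $\theta$ and the model, and learns about $\varphi$ only through runs. It may place runs anywhere, choose them adaptively, and return a biased, nonlinear function of the results. For $N\in\mathbb N$, define
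$$R_N=\inf_{\widehat D}\ \sup_{\varphi\in\mathcal B}\ \int_\Theta\mathbb E\big(\widehat D-D_\theta(\varphi)\big)^2\,\pi(d\theta),$$
where the expected number of runs must be at most $N$ for every $\theta$ and $\varphi$. We set $R_N=\infty$ if $D(\varphi)\notin L^2(\pi)$ for some $\varphi\in\mathcal B$.

A *kernel* is a measurable family $\nu=(\nu_\theta)$ of signed measures on $K$ with $\int\|\nu_\theta\|^2d\pi<\infty$, where $\|\cdot\|$ is total variation. It defines the nonadaptive estimator
$$\frac{\|\nu_\theta\|}{N}\sum_{i=1}^N\frac{d\nu_\theta}{d|\nu_\theta|}(Y_i)\,\varphi(Y_i),\qquad Y_i\overset{\text{iid}}\sim\frac{|\nu_\theta|}{\|\nu_\theta\|},\tag{2}$$
with mean $\nu_\theta(\varphi)=\int\varphi\,d\nu_\theta$ and variance at most $\|\nu_\theta\|^2/N$. The best resulting bound on squared bias plus variance is
$$U_N=\inf_\nu\left\{\sup_{\varphi\in\mathcal B\cap C^\infty}\|D(\varphi)-\nu(\varphi)\|_\pi^2+\frac1N\int\|\nu_\theta\|^2d\pi\right\}.$$
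Finally, put $\|D_\theta\|=\sup\{D_\theta(\varphi):\varphi\in\mathcal B\cap C^\infty\}$. This is finite exactly when $D_\theta$ is a finite signed measure, and it is then the total variation.

**Theorem 1** Under (A1) and (A2), for every $N$,
$$e^{-1}U_N\le R_N\le U_N.$$
Moreover,
$$\lim_{N\to\infty}NR_N=V:=\int\|D_\theta\|^2\,\pi(d\theta)\in[0,\infty].$$

The lower bounds come from the following lemma. In the expression $D_\theta(h_\theta)$, the test function $h_\theta$ is held fixed during differentiation.

**Lemma 1** Assume (A1) and (A2). Let $\psi:\mathbb R^n\to\mathbb R^J$ be smooth with Euclidean norm $|\psi|\le1$ on $K$. Let $a\in L^2(\pi;\mathbb R^J)$ and $h_\theta=a(\theta)^T\psi$. For $0<\sigma\le1$, with the convention $0/0=0$,
$$R_N\ge e^{-\sigma^2}\int\frac{D_\theta(h_\theta)^2}{\sigma^{-2}|a(\theta)|^2+N\|h_\theta\|_\infty^2}\,\pi(d\theta).\tag{3}$$

Here $h_\theta$ is a perturbation of $\varphi$ that changes the derivative at $\theta$. The term $N\|h_\theta\|_\infty^2$ bounds the information that $N$ runs give about it. The term $|a(\theta)|^2$ is the cost of hiding the perturbations for all $\theta$ in a single bounded function.

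The proofs, given in the Appendix, combine three known ideas: the van Trees inequality (Gill and Levit 1995), rounding a Gaussian vector to random signs as in query complexity (Raz and Tal 2019), and the duality of optimal design (Elfving 1952; Chaloner 1984).

**Corollary 1**

(i) Under (A1) and (A2), the following are equivalent:

- $V<\infty$;
- $R_N=O(1/N)$;
- some estimator with a bounded expected number of runs is unbiased at a.e. $\theta$ for each $\varphi\in\mathcal B$, and has $\pi$-averaged variance bounded over $\mathcal B$.

(ii) In a regular model with $p=k=1$, $n\ge2$, and $\Omega$ the closure of a Lipschitz domain,
$$\lim_{N\to\infty}NR_N=\int\left(\int_\Omega|d+l|\,f\,dx+\int_{\partial\Omega}|s^T\vec n|\,f\,ds\right)^2\pi(d\theta).$$
The limit is attained by applying (2) to the signed measure in (1).

*Proof.* If $V<\infty$, use (2) with $\nu=D$. The proof of Theorem 1 shows that its bias vanishes on all of $\mathcal B$. Averaging independent copies of an unbiased estimator gives $R_N=O(1/N)$, which implies $V<\infty$ by Theorem 1. For (ii), injectivity of $g$ makes the volume and surface measures in (1) mutually singular and preserves their total variations. $\square$

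Thus (1), sampled with the right weights, is asymptotically minimax, including the constant. When $V=\infty$, no estimator attains the rate $1/N$.

## 3 EXACT RATES FOR MOVING BOUNDARIES

Let $n\ge2$ and $0<\beta\le1$, and suppose that
$$f_Y(y,\theta)=w(y,\theta)\,\rho(y,\theta)^{\beta-1}\,\mathbf 1\{\rho(y,\theta)>0\}.\tag{4}$$
The functions $w$ and $\rho$ are smooth near $K\times\overline\Theta$, and $w(\cdot,\theta)$ is supported in a fixed compact subset of the interior of $K$. We require $\nabla_y\rho\ne0$ on $\Sigma=\{\rho=0\}\cap\operatorname{supp}w$. Regular models with smooth $\partial\Omega$ have $\beta=1$. Section 4 gives an example in which a fold of $g$ produces $\beta=1/2$.

The boundary has one normal velocity for each parameter. These form the vector
$$v(y,\theta)=\nabla_\theta\rho/|\nabla_y\rho|\in\mathbb R^p.$$
In a regular model, $v$ is a positive multiple of the vector of coefficients $s^T\vec n$ in (1). Define the *rank* $r(y,\theta)\le n-1$ by
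$$r(y,\theta)+1=\dim\operatorname{span}\{v\text{ and its first derivatives along the surface }\rho(\cdot,\theta)=0\}.$$
Multiplying $v$ by a smooth nonvanishing scalar function does not change the rank. A translated sphere has rank $n-1$, and a translated hyperplane has rank $0$.

Let $R_{N,k}$ be the maximum of $R_N$ over $|\alpha|=k$. The symbol $\asymp$ means equality up to positive constants that do not depend on $N$.

**Theorem 2** Assume (4), and let $r\ge0$ be an integer. Suppose that the rank is at least $r$ on $\Sigma$, and equals $r$ on a nonempty relatively open subset of $\{\rho=0,\ w\neq0,\ \theta\in\Theta\}$.

(i) If $k<\beta+r/2$, then
$$R_{N,k}\asymp N^{-1+2(k-\beta)/r}.$$
The same order holds when $\varphi$ is restricted to indicator functions.

(ii) If $k=\beta+r/2$ and $r\ge1$, then $\inf_NR_{N,k}>0$.

(iii) If $k>\beta+r/2$, then for some continuous $\varphi$, a $k$th distributional derivative of $F_\varphi$ is not in $L^2(\pi)$.

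See the Appendix for the proof. The gain of $r/2$ derivatives is the classical smoothing effect of curved averages (Hörmander 1973; Stein 1993). What Theorem 2 adds is the simulation cost of those derivatives. Each order of differentiation beyond $\beta$ multiplies the MSE by $N^{2/r}$. In case (i) with $k>\beta$, an optimal estimator smooths the boundary at scale $N^{-1/r}$ and then applies (2).

The proof of (iii) uses only (A1) and the form of $f_Y$ near one boundary point. For scalar $\theta$, every moving piece of boundary has rank $0$. Hence, in a regular model with scalar $\theta$ and a nonzero surface term on a smooth piece of $\partial\Omega$, the second derivative fails to be in $L^2(\pi)$ for some continuous $\varphi$.

### Rectangle support

Flat faces can have positive rank if the parameters rotate or shear them.

**Proposition 1** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a hyperrectangle. Let $f$ be smooth on $\Omega$, independent of $\theta$, and not identically zero on $\partial\Omega$. Let $g(x,\theta)=Mx+b$, where $\theta=(M,b)$ ranges over a bounded open subset of $\mathbb R^{n^2+n}$ on whose closure $M$ is invertible. Then conclusions (i)–(iii) of Theorem 2 hold with $\beta=1$ and $r=n-1$.

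## 4 EXAMPLES

### Rough support

The first example has a scalar parameter, a uniform input and a translation. Only the regularity of $\partial\Omega$ is missing.

**Proposition 2** For each $\gamma\in(0,1)$ there is a compact $\Omega\subset\mathbb R^2$ with the following property. If $X$ is uniform on $\Omega$, $g(x,\theta)=(x_1+\theta,x_2)$, $\Theta=(0,1)$ and $k=1$, then $R_N\asymp N^{-\gamma}$.

In this example $F_\varphi$ is absolutely continuous for every bounded Borel $\varphi$. Nevertheless, by Corollary 1, no estimator with bounded expected cost is unbiased with variance bounded over $\mathcal B$.

### A.e. invertible Jacobian

Let $n\ge2$, $\theta\in\mathbb R^n$, and
$$g(x,\theta)=\theta+(|x|^2,x_2,\dots,x_n),\qquad f(x)=f_0(|x|^2),\quad f_0\in C_c^\infty(\mathbb R).$$
The determinant $\det J_g=2x_1$ is nonzero a.e., and $f$ vanishes on $\partial\Omega$. Write $y=(y_1,y')$. Adding the two branches of the inverse gives (4) with $\beta=1/2$,
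$$\rho=y_1-\theta_1-|y'-\theta'|^2,$$
and $w=f_0(y_1-\theta_1)$, multiplied by a cutoff equal to one on the support of $f_Y$. Since $v$ is proportional to $(-1,2(y'-\theta'))$, the rank is $n-1$.

Theorem 2 gives $R_{N,1}\asymp N^{-1+1/(n-1)}$ for $n\ge3$, and $\inf_NR_{N,1}>0$ for $n=2$. The extension of (1) to a.e. invertible Jacobians in Section 3 of Ren and Fu (2024) therefore needs a further hypothesis. For $\theta_1$, the weight $d$ is of order $x_1^{-2}$ and is not integrable. The lower bound shows that no replacement estimator restores the rate $1/N$ for the gradient.

**Table 1:** Minimax MSE over bounded performances, averaged over the parameter.

| Model | Derivative | Minimax MSE |
|---|---|---|
| Regular, Lipschitz support, scalar $\theta$, $n\ge2$ | first | $(V+o(1))/N$ |
| Rough support of Proposition 2 | first | $\asymp N^{-\gamma}$ |
| Fold above, $n\ge3$ | gradient | $\asymp N^{-1+1/(n-1)}$ |
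| Fold above, $n=2$ | gradient | bounded away from $0$ |
| Translated ball or Proposition 1, $n\ge4$ | Hessian | $\asymp N^{-1+2/(n-1)}$ |
| Translated ball or Proposition 1, $n=3$ | Hessian | bounded away from $0$ |
| Translated ball or Proposition 1, $n=2$ | Hessian | $\infty$ |

## 5 CONCLUSION

For bounded black-box performances, and under (A1) and (A2), the rate $1/N$ requires the derivative to be a signed measure, which is what the Leibniz rule supplies. Other derivatives can still exist and be estimated. Their cost is determined, up to a factor $e$, by how well signed measures approximate them. These are worst-case statements over $\varphi$, and they do not restrict methods such as conditional Monte Carlo that use a known form of the performance. We do not know whether the factor $e$ is best possible. Unbounded supports and derivatives with point masses are also left open.

## APPENDIX

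Below, $c$ and $C$ are positive constants that may depend on the model. When constructing a kernel, we first multiply $\varphi$ by a fixed cutoff that is supported in $K$ and equals one near the supports of $f_Y$. This does not change $D(\varphi)$, so in those arguments $\varphi$ is smooth, compactly supported, and bounded in $L^2$.

### Proof of Lemma 1

Put $W(\theta)=\sigma^{-2}|a(\theta)|^2+N\|h_\theta\|_\infty^2$. It suffices to prove
$$e^{\sigma^2}R_N\ge\int\big(2D_\theta(h_\theta)-W(\theta)\big)\,d\pi.\tag{5}$$
Indeed, replacing $a$ by $aD_\theta(h_\theta)/W$, which is bounded by (A1), turns (5) into (3).

By continuity of the right side of (5), we may assume $a\in C_c^\infty(\Theta;\mathbb R^J)$ and $|\psi|<1$ on $K$. Append to $\psi$ a smooth coordinate equal to $(1-|\psi|^2)^{1/2}$ on $K$, and append zero to $a$. Then $|\psi|=1$ on $K$, and $h_\theta$ is unchanged.

**The prior.** Let $\xi\sim\mathcal N(0,\sigma^2I)$, with density $\phi$, and let $G(y)=\xi^T\psi(y)$. Then $\mathbb E\cos G(y)=e^{-\sigma^2/2}$ on $K$.

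Divide $K$ into cubes $Q$ of side $\delta$ with centers $y_Q$. Choose $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $0\le\chi\le1$ and $\int\chi=\kappa$, and put $\chi_Q=\chi((\cdot-y_Q)/\delta)$. Given $\xi$, draw independent signs $\varepsilon_Q$ with
$$\mathbb P(\varepsilon_Q=1\mid\xi)=\frac{1+\sin G(y_Q)}2=\sin^2t_Q,\qquad t_Q=\frac\pi4+\frac{G(y_Q)}2.$$
Set $\varphi=\sum_Q\varepsilon_Q\chi_Q$. This prior is supported on finitely many smooth members of $\mathcal B$ and does not depend on $\theta$.

**The information bound.** Fix $\theta$ and the estimator's random seed. A run reveals at most one sign, so for almost every seed the estimator can be simulated by a finite binary decision tree that inspects each sign at most once. Let $\omega$ be the leaf reached and $I(\omega)$ the set of inspected cubes.

The joint density of $(\xi,\omega)$ is $q^2$, where $q$ is the product of $\sqrt{\phi(\xi)}$ and one factor, $\sin t_Q$ or $\cos t_Q$, for each $Q\in I(\omega)$. Write $\partial=a(\theta)^T\nabla_\xi$, so that $\partial G=h_\theta$. Splitting a leaf replaces $q$ by the pair $(q\sin t_Q,\,q\cos t_Q)$. This increases $\sum_\omega(\partial q)^2$ by $q^2h_\theta(y_Q)^2/4$. Induction on the tree gives
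$$4\sum_\omega\int(\partial q)^2d\xi=\sigma^{-2}|a(\theta)|^2+\mathbb E\sum_{Q\in I(\omega)}h_\theta(y_Q)^2.\tag{6}$$
After averaging over the seed, the right side is at most $W(\theta)$.

**The error bound.** Let $c_Q=D_\theta(\chi_Q)$. Given $\xi$, reaching a leaf puts no constraint on the uninspected signs. Hence
$$Z:=\mathbb E(D_\theta(\varphi)\mid\xi,\omega)=\sum_{Q\in I(\omega)}c_Q\varepsilon_Q+\sum_{Q\notin I(\omega)}c_Q\sin G(y_Q).$$
The output $\widehat D$ is constant on each leaf, so integration by parts in $\xi$ gives
$$\mathbb E\,\partial Z=2\sum_\omega\int(\widehat D-Z)\,q\,\partial q\,d\xi.$$
From now on, expectations also average over the seed. The Bayes error $\mathcal E(\theta)=\mathbb E(\widehat D-D_\theta(\varphi))^2$ is at least $\mathbb E(\widehat D-Z)^2$. The Cauchy–Schwarz inequality and (6) give $(\mathbb E\,\partial Z)^2\le\mathcal E(\theta)W(\theta)$, and therefore
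$$e^{\sigma^2}\mathcal E(\theta)\ge2e^{\sigma^2/2}\,\mathbb E\,\partial Z-W(\theta).\tag{7}$$

**Passing to the limit.** Put $\psi^\delta=\sum_Q\psi(y_Q)\chi_Q$. Since $\partial Z=\sum_{Q\notin I(\omega)}c_Qh_\theta(y_Q)\cos G(y_Q)$ and $\mathbb E|I(\omega)|\le N$,
$$\big|\mathbb E\,\partial Z-e^{-\sigma^2/2}a(\theta)^TD_\theta(\psi^\delta)\big|\le N\|h_\theta\|_\infty\max_Q|c_Q|.$$
By (A2), the right side tends to zero uniformly in $\theta$ as $\delta\to0$.

Also $\psi^\delta\to\kappa\psi$ weak-* in $L^\infty(K)$. As $Y$ has a density, $F_{\psi^\delta}\to\kappa F_\psi$ pointwise and boundedly. Thus
$$\int a^TD_\theta(\psi^\delta)\,d\pi=(-1)^k\int(\partial_\theta^\alpha a)^TF_{\psi^\delta}\,d\pi\longrightarrow\kappa\int D_\theta(h_\theta)\,d\pi.$$
The estimator's worst-case error is at least $\int\mathcal E\,d\pi$. Integrate (7), let $\delta\to0$, and then let $\kappa\to1$ to obtain (5). $\square$

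### Proof of Theorem 1

**Upper bound.** We only need to extend the bias bound in $U_N$ from smooth functions to $\mathcal B$. Fix a kernel for which that bound is finite, and let $\varphi\in\mathcal B$. Choose smooth $\varphi_j\in\mathcal B$ converging to $\varphi$ a.e. for the finite measure $\mathrm{Leb}|_K+\int|\nu_\theta|\,d\pi$.

Then $\nu(\varphi_j)\to\nu(\varphi)$ in $L^2(\pi)$, and $F_{\varphi_j}\to F_\varphi$ pointwise and boundedly. The sequence $D(\varphi_j)$ is bounded in $L^2(\pi)$, so it converges weakly to $D(\varphi)$. Weak lower semicontinuity of the norm preserves the bias bound. Estimator (2) now gives $R_N\le U_N$.

**Lower bound.** Assume $R_N<\infty$. The space of kernels is the dual of $L^2(\pi;C(K))$. For a probability distribution $\mu$ on finitely many $\varphi_j\in\mathcal B\cap C^\infty$, define
$$L(\nu,\mu)=\sum_j\mu_j\|D(\varphi_j)-\nu(\varphi_j)\|_\pi^2+\frac1N\int\|\nu_\theta\|^2d\pi.$$
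As a function of $\nu$, this is convex and weak-* lower semicontinuous, with compact sublevel sets. Let $\nu^*$ be a minimizer, and set
$$\psi_j=\sqrt{\mu_j}\,\varphi_j,\qquad a=D(\psi)-\nu^*(\psi),\qquad h_\theta=a(\theta)^T\psi.$$
The first-order optimality condition says that $\nu^*$ maximizes $\int(2\nu_\theta(h_\theta)-\|\nu_\theta\|^2/N)\,d\pi$. By duality of the norms, this maximum is $N\int\|h_\theta\|_\infty^2d\pi$. Since $D_\theta(h_\theta)=|a|^2+\nu_\theta^*(h_\theta)$, inequality (5) with $\sigma=1$ yields
$$L(\nu^*,\mu)=\int\big(2D_\theta(h_\theta)-|a|^2-N\|h_\theta\|_\infty^2\big)d\pi\le eR_N.$$
All these minimizers lie in the weak-* compact ball $\int\|\nu_\theta\|^2d\pi\le eNR_N$.

The minimax theorem (Fan 1953) states that $\min_\nu\sup_\mu L=\sup_\mu\min_\nu L$ if $L$ is convex and lower semicontinuous in $\nu$ on a compact convex set, and concave in $\mu$ on a convex set. Applied on this ball, it gives $U_N\le eR_N$.

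**The limit.** If $V<\infty$, the choice $\nu=D$ gives $NR_N\le V$. Conversely, (A1) provides a sequence $\varphi_j\in\mathcal B\cap C^\infty$ with $\|D_\theta\|=\sup_j|D_\theta(\varphi_j)|$ for all $\theta$. Take $\psi_j=\varphi_j/\sqrt J$ for $j\le J$. Let $a(\theta)$ be $\sqrt J$ times the coordinate vector of an index maximizing $|D_\theta(\varphi_j)|$. Lemma 1 gives
$$\liminf_{N\to\infty}NR_N\ge e^{-\sigma^2}\int\max_{j\le J}D_\theta(\varphi_j)^2\,d\pi.$$
Let $\sigma\to0$ and $J\to\infty$. $\square$

### Proof of Theorem 2

We use three standard estimates. Each holds locally uniformly in additional smooth parameters.

- **(E1)** (Erdélyi 1956, Section 2.8.) For $A\in C_c^\infty(\mathbb R)$ and $\beta>0$, as $\tau\to+\infty$,
$$\int_0^\infty e^{i\tau u}A(u)u^{\beta-1}du=\Gamma(\beta)e^{i\pi\beta/2}A(0)\tau^{-\beta}+O(\tau^{-\beta-1}).$$
- **(E2)** (Hörmander 1973.) Let $\Phi$ be real and smooth, with mixed Hessian $\Phi_{\theta z}$ of rank at least $m$ on a compact set. For amplitudes $A$ supported in that set and bounded in $C^\infty$, the operator with kernel $e^{i\lambda\Phi(\theta,z)}A(\theta,z)$ has $L^2$ norm $O(\lambda^{-m/2})$. This follows from the nondegenerate $m\times m$ case by localizing and freezing the other variables.
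- **(E3)** (Hörmander 1990, Section 7.7.) Suppose that a smooth real $\Psi$ on $\mathbb R^{2m}$ has exactly one critical point in the support of $\chi\in C_c^\infty$. Suppose that it is nondegenerate with signature zero, and that $\chi=1$ there. With $*$ denoting evaluation at that point,
$$\lambda^m\int e^{-i\lambda\Psi}\chi=e^{-i\lambda\Psi_*}\big((2\pi)^m|\det\Psi_*''|^{-1/2}+O(1/\lambda)\big).$$

**Local form.** Near a point of $\Sigma$, after permuting and reflecting coordinates, $\rho$ is a positive smooth multiple of $y_1-S(y',\theta)$. A partition of unity writes $F_\varphi$ as an integral against a smooth function plus finitely many terms
$$\int\!\!\int_0^\infty\varphi(u+S(y',\theta),y')\,A(u,y',\theta)\,u^{\beta-1}\,du\,dy',\tag{8}$$
where $A$ is smooth with small support. Differentiating (8) proves (A1) and bounds the supremum in (A2) by $O(\delta^{n-1+\beta-k})$. Since $r\le n-1$, condition (A2) holds in cases (i) and (ii).

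Let $T_\theta(\varphi)$ be the $\partial_\theta^\alpha$ derivative of (8). Then
$$T_\theta\big(e^{i\tau y_1}q(y')\big)=\int e^{i\tau S(y',\theta)}B(\tau,y',\theta)\,q(y')\,dy',\tag{9}$$
where $B=e^{-i\tau S}\partial_\theta^\alpha\big(e^{i\tau S}\int_0^\infty e^{i\tau u}Au^{\beta-1}du\big)$. By (E1), $\partial_\tau^jB$ and all its derivatives in $(y',\theta)$ are $O((1+|\tau|)^{k-\beta-j})$. As $\tau\to+\infty$,
$$B=i^k\Gamma(\beta)e^{i\pi\beta/2}\,\tau^{k-\beta}\big((\nabla_\theta S)^\alpha A(0,y',\theta)+O(1/\tau)\big).\tag{10}$$

Put $z=(t,y')$ and $\Phi(\theta,z)=tS(y',\theta)$. The columns of $\Phi_{\theta z}$ are $\nabla_\theta S$ and $t\,\partial_{y_j}\nabla_\theta S$ for $j\ge2$. Since $v$ is proportional to $\nabla_\theta S$, this matrix has rank $r(y,\theta)+1$ when $t\ne0$.

**Upper bound in (i).** By (9),
$$T_\theta(\varphi)=\frac1{2\pi}\iint e^{i\tau S}B\,\widehat\varphi(\tau,y')\,d\tau\,dy',$$
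where the Fourier transform is in $y_1$. A smooth dyadic partition in $\tau$ gives $T=\sum_{\lambda=1,2,4,\dots}T^\lambda$, with $|\tau|\le2$ in the first piece and $\lambda/2\le|\tau|\le2\lambda$ in the others.

Two integrations by parts in $\tau$ bound the kernel of $T^\lambda$ by $C\lambda^{k-\beta+1}(1+\lambda|y_1-S|)^{-2}$. Hence $\|T_\theta^\lambda\|\le C\lambda^{k-\beta}$. Substituting $\tau=\lambda t$ and applying (E2) gives
$$\|T^\lambda(\varphi)\|_\pi\le C\lambda^{k-\beta+1}\lambda^{-(r+1)/2}\,\|\widehat\varphi(\lambda\,\cdot,\cdot)\|_2\le C\lambda^{k-\beta-r/2}\|\varphi\|_2.\tag{11}$$

Suppose $k>\beta$. Let $\nu$ consist of the smooth part and all pieces with $\lambda\le\Lambda=N^{1/r}$. Its total variation is $O(\Lambda^{k-\beta})$ and its bias is $O(\Lambda^{k-\beta-r/2})$. Thus $U_N\le C\Lambda^{2(k-\beta)}/N$, as required. In the remaining case $k=\beta=1$, integrating the derivative of (8) by parts in $u$ shows that $\|D_\theta\|$ is bounded, so $U_N\le C/N$.

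The lower bounds rest on a local construction.

**Lemma 2** Assume (A1). Suppose that near a boundary point $(y_0,\theta_0)$ with $\theta_0\in\Theta$, the density has the form (4) with $w\ne0$, $\nabla_y\rho\ne0$ and constant rank $r\ge0$. Then there are a multi-index $\alpha$ with $|\alpha|=k$ and a nonempty open $\Theta_0\subset\Theta$ with the following property. For all large $\lambda$, there are $\psi,a,h$ as in Lemma 1 such that, for $\theta\in\Theta_0$,
$$|a(\theta)|^2\le C\lambda^r,\qquad\|h_\theta\|_\infty\le C,\qquad D_\theta(h_\theta)\ge c\lambda^{k-\beta}.$$

*Proof.* Put $m=r+1\ge1$. After moving the base point slightly, we may assume $\partial_{\theta_j}S(y_0',\theta_0)\ne0$ for some $j$. Take $\partial_\theta^\alpha=\partial_{\theta_j}^k$ and $z_0=(1,y_0')$.

Split the coordinates as $\theta=(\theta^1,\theta^2)$ and $z=(z^1,z^2)$, with $\theta^1,z^1\in\mathbb R^m$ and $\Phi_{\theta^1z^1}(\theta_0,z_0)$ invertible. The $\theta^1$ rows span the row space of $\Phi_{\theta z}$, and its $t$ column is nonzero. Therefore $\nabla_{\theta^1}S\ne0$ near the base point.

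Let $\vartheta$ range over the $m$-dimensional slice $\{\theta^2=\theta_0^2\}$, and let $\zeta$ range over $\{z^2=z_0^2\}$. Define
$$\Psi(\vartheta,\zeta)=\Phi(\theta,\zeta)-\Phi(\vartheta,\zeta)+\Phi(\vartheta,z).$$
For $(\theta,z)=(\theta_0,z_0)$, the base point is critical. The Hessian there has zero diagonal blocks and invertible off-diagonal blocks. Thus for nearby $(\theta,z)$ there is a unique critical point in a fixed small neighborhood, and it is nondegenerate with signature zero.

We claim that the critical value is $\Phi(\theta,z)$. The closed two-form $\sum\Phi_{\theta_iz_l}\,d\theta_i\wedge dz_l$ has constant rank. By the Frobenius theorem, its kernel
$$\{(\dot\theta,\dot z):\dot\theta^T\Phi_{\theta z}=0,\ \Phi_{\theta z}\dot z=0\}$$
is integrable. In this kernel, $\dot\theta^1$ is determined by $\dot\theta^2$, and $\dot z^1$ by $\dot z^2$. The local leaves are therefore graphs over $(\theta^2,z^2)$ on which $\theta^1$ depends only on $\theta^2$, and $z^1$ only on $z^2$. So the leaf through $(\theta,z)$ is a connected product $\mathcal L\times\mathcal L'$, and it contains a point $(\vartheta,\zeta)$ of the two slices near the base point.

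On this leaf, $\Phi_z$ does not depend on the point of $\mathcal L$, and $\Phi_\theta$ does not depend on the point of $\mathcal L'$. Hence $(\vartheta,\zeta)$ is the critical point of $\Psi$. Moreover, $\Phi(\theta,\cdot)-\Phi(\vartheta,\cdot)$ is constant on $\mathcal L'$, which proves the claim.

Choose cutoffs $\chi_1(\vartheta)$ and $\chi_2(\zeta)$ with small supports, equal to one near the base point. By (E3), uniformly for $(\theta,z)$ near $(\theta_0,z_0)$,
$$H(\theta,z):=\lambda^m\iint e^{-i\lambda\Psi}\chi_1\chi_2\,d\vartheta\,d\zeta=e^{-i\lambda\Phi(\theta,z)}\big(c_0(\theta,z)+O(1/\lambda)\big),$$
where $c_0$ is positive and continuous. Choose nonnegative cutoffs $\chi_0(y)$ and $\chi_3(z)$ with sufficiently small supports, equal to one at $y_0$ and $z_0$. For $\theta$ in a small ball $\Theta_0$ around $\theta_0$, put
$$h_\theta(y)=\chi_0(y)\int e^{i\lambda ty_1}H(\theta,t,y')\,\chi_3(t,y')\,dt.$$
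Then $\|h_\theta\|_\infty\le C$.

Apply (9) and (10), with $\chi_0$ absorbed into $A$. The oscillating factors cancel, leaving
$$|D_\theta(h_\theta)|=\Gamma(\beta)\lambda^{k-\beta}\left|\int t^{k-\beta}(\partial_{\theta_j}S)^kA(0,y',\theta)\,c_0\,\chi_3\,dz+O(1/\lambda)\right|\ge c\lambda^{k-\beta},$$
because the factor multiplying $\chi_3$ has constant sign and is bounded away from zero.

Next, $h_\theta(y)=\int a_\vartheta(\theta)\psi_\vartheta(y)\,d\vartheta$, where the integral is over a small box containing $\operatorname{supp}\chi_1$ and
$$a_\vartheta(\theta)=\lambda^{m-1/2}\chi_1(\vartheta)\int e^{i\lambda\Phi(\vartheta,\zeta)}e^{-i\lambda\Phi(\theta,\zeta)}\chi_2(\zeta)\,d\zeta,$$
$$\psi_\vartheta(y)=\lambda^{1/2}\chi_0(y)\int e^{i\lambda t(y_1-S(y',\vartheta))}\chi_3(t,y')\,dt.$$
Applying (E2) to the bounded function $e^{-i\lambda\Phi(\theta,\cdot)}$ on $\operatorname{supp}\chi_2$ gives $\int|a_\vartheta|^2d\vartheta\le C\lambda^{m-1}=C\lambda^r$. Integration by parts in $t$, together with $\nabla_{\theta^1}S\ne0$, gives
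$$\int|\psi_\vartheta(y)|^2d\vartheta\le C\lambda\int\big(1+\lambda|y_1-S(y',\vartheta)|\big)^{-2}d\vartheta\le C.$$

For fixed $\lambda$, replace the integral over $\vartheta$ by a fine Riemann sum, splitting each weight equally between $a$ and $\psi$ by its square root. These sums converge in $C^k(K)$, uniformly on $\Theta_0$, so all the bounds persist. Multiply $a(\theta)$ by a unimodular factor that makes $D_\theta(h_\theta)$ positive. Take the real part of $h_\theta$, using the real vectors $(\operatorname{Re}a,-\operatorname{Im}a)$ and $(\operatorname{Re}\psi,\operatorname{Im}\psi)$. Finally, rescale $\psi$ by a constant and set $a=0$ outside $\Theta_0$. $\square$

**Lower bounds in (i) and (ii).** Lemmas 1 and 2 give
$$R_{N,k}\ge\frac{c\lambda^{2(k-\beta)}}{\lambda^r+N}.$$
Here $r\ge1$, so we may take $\lambda=N^{1/r}$ for large $N$. Monotonicity of $R_{N,k}$ covers the remaining $N$.

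**Indicators.** In case (i), (11) shows that $D:L^2(K)\to L^2(\pi)$ is a norm limit of operators with bounded kernels. It is therefore compact. Given a smooth $\varphi\in\mathcal B$, assign to each cube of a fine grid an independent sign whose mean is the value of $\varphi$ at its center. Call the resulting function $\widetilde\varphi$.

As the mesh shrinks, $\mathbb E\langle\widetilde\varphi-\varphi,u\rangle^2\to0$ for every $u\in L^2(K)$. Compactness then gives $\mathbb E\|D(\widetilde\varphi)-D(\varphi)\|_\pi^2\to0$. A run of $\widetilde\varphi$ can be simulated with at most one run of $\varphi$. Each prior in Lemma 1 has finite support, so its Bayes lower bound also bounds the worst-case error over sign-valued functions. Since $D(1)=0$, passing to indicators costs a factor of four.

**Part (iii).** Take $\alpha$ from Lemma 2, and suppose that $D(\varphi)\in L^2(\pi)$ for all continuous $\varphi$. The closed graph theorem gives $\|D(\varphi)\|_\pi\le C\|\varphi\|_\infty$.

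Take $\psi$ from Lemma 2, halve it, and append a coordinate so that $|\psi|=1$ on $K$. For standard normal $\xi$, we have $\mathbb E(\xi_j\sin(\xi^T\psi))=e^{-1/2}\psi_j$ on $K$. Bessel's inequality yields
$$e^{-1}\sum_j\|D(\psi_j)\|_\pi^2\le\mathbb E\|D(\sin(\xi^T\psi))\|_\pi^2\le C^2,$$
which is a form of the little Grothendieck inequality (Pisier 2012). On $\Theta_0$, however,
$$|D_\theta(\psi)|^2\ge D_\theta(h_\theta)^2/|a(\theta)|^2\ge c\lambda^{2(k-\beta)-r}\to\infty.$$
This is a contradiction. $\square$

### Proof of Proposition 1

Choose a point with $f>0$ in the relative interior of a face with normal $\vec n$. In the parameter direction $(\dot M,\dot b)$, the normal velocity is proportional to $\vec n^TM^{-1}(\dot Mx+\dot b)$. Thus $v$ is an injective linear image of $(x,1)$. The face has dimension $n-1$, so the rank is $n-1$.

The model is regular and $(n+1)/2<n$, so (A2) holds in cases (i) and (ii). Lemma 2 and the arguments following it give the lower bounds over $\mathcal B$ and part (iii).

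For the upper bound, write
$$D_\theta(\varphi)=\int(\partial^\gamma\varphi)(Mx+b)\,u(x)\,dx,$$
where $|\gamma|=k$ and $u$ is a monomial times $f\mathbf 1_\Omega$. The function $u$ is bounded and has bounded variation, so $\|u(\cdot+z)-u\|_2^2\le C|z|$. Averaging over $|z|\le1/L$ and using Plancherel's theorem gives
$$\int_{|\eta|\ge L}|\widehat u(\eta)|^2d\eta\le C/L.\tag{12}$$

Define $\nu$ by replacing $u$ with $u*\Lambda^n\phi_0(\Lambda\,\cdot)$, where $\phi_0$ is a real Schwartz function whose Fourier transform equals one on the unit ball. Integrate by parts $k$ times, placing one derivative on $u$ and the others on the mollifier. This gives $\|\nu_\theta\|\le C\Lambda^{k-1}$.

Plancherel's theorem in $b$ bounds the squared bias by
$$C\int|\xi|^{2k}|\widehat\varphi(\xi)|^2\int|\widehat u(M^T\xi)|^2\,\mathbf 1\{|M^T\xi|\ge\Lambda\}\,dM\,d\xi,$$
where $M$ ranges over a compact set of invertible matrices. We now average the Fourier decay over $M$, in the spirit of Brandolini et al. (2003). The image of $dM$ under $M\mapsto M^T\xi$ has density $O(|\xi|^{-n})$, and $|M^T\xi|\asymp|\xi|$. By (12), the inner integral is $O(|\xi|^{-n-1})$. It vanishes unless $|\xi|\ge c\Lambda$.

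For $k<(n+1)/2$, the squared bias is therefore at most $C\Lambda^{2k-n-1}\|\varphi\|_2^2$. Taking $\Lambda=N^{1/(n-1)}$ gives the stated rate. The same bound shows that $D$ is compact on $L^2(K)$, so the argument for indicators also applies. $\square$

### Proof of Proposition 2

For $j\ge1$, put $M_j=2^j$ and $\ell_j=M_j^{-(1+\gamma)/2}$. Choose disjoint closed intervals $I_j\subset(0,\infty)$ of lengths $\ell_j$ that converge to $0$. Let $z=z(x_2)$ map each $I_j$ affinely onto $[1,2]$. Let $\Omega$ be the closure of
$$\bigcup_{j\ge1}\ \bigcup_{m=1}^{M_j}\left\{x:\ x_2\in I_j,\ \frac{(2m-1)z}{M_j}\le x_1\le\frac{2mz}{M_j}\right\}.$$
The closure adds only a null set. The model is regular with $n=2>k$, so (A1) and (A2) hold. For smooth $\varphi$, we have $D=|\Omega|^{-1}\sum_jT^j$, where
$$T^j_\theta(\varphi)=\int_{I_j}\sum_{m=1}^{2M_j}(-1)^m\varphi(\theta+mz/M_j,\ x_2)\,dx_2.$$

**Upper bound.** We have $\|T_\theta^j\|\le2M_j\ell_j=2M_j^{(1-\gamma)/2}$. Let $P_j(t)=\sum_{m=1}^{2M_j}(-1)^me^{imt}$. This sum is bounded by an absolute constant for $|t|\le2$, and $|P_j|^2$ has mean $2M_j$ over a period. Treating $|\tau|\le M_j$ and $|\tau|>M_j$ separately gives
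$$\sup_\tau\int_1^2|P_j(\tau z/M_j)|^2dz\le CM_j.$$
Plancherel's theorem in $\theta$ and the Cauchy–Schwarz inequality in $x_2$ now give
$$\|T^j(\varphi)\|_\pi^2\le CM_j\ell_j\int_{\mathbb R\times I_j}\varphi^2\le CM_j\ell_j^2=CM_j^{-\gamma}.$$
Let $\nu$ consist of the terms with $M_j\le N$. Both its squared bias and its variance bound are $O(N^{-\gamma})$.

**Lower bound.** Choose $j$ with $N\le M_j\le2N$, and put $\omega(y_2)=\pi M_j/z(y_2)$ on $I_j$. Its range has length $O(M_j)$. We can therefore choose $O(M_j)$ smooth functions $\eta_l\ge0$, supported in the interior of $I_j$, and numbers $\omega_l$ such that

- $\sum_l\eta_l\le1$, with equality on the middle half of $I_j$;
- $|\omega-\omega_l|\le1$ on $\operatorname{supp}\eta_l$.

Set
$$h_\theta(y)=\sum_l\eta_l(y_2)\cos\big(\omega(y_2)y_1-\omega_l\theta\big).$$
Then $h_\theta=a(\theta)^T\psi$, where $a$ has components $\cos\omega_l\theta$ and $\sin\omega_l\theta$, and $\psi$ has components $\eta_l\cos(\omega y_1)$ and $\eta_l\sin(\omega y_1)$. Hence $|\psi|\le1$, $|a|^2\le CM_j$ and $\|h_\theta\|_\infty\le1$.

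At $y_1=\theta+mz/M_j$, the $l$th cosine equals $(-1)^m\cos((\omega-\omega_l)\theta)$. It follows that $D_\theta(h_\theta)\ge|\Omega|^{-1}M_j\ell_j\cos1$. Lemma 1 gives
$$R_N\ge\frac{cM_j^{1-\gamma}}{M_j+N}\ge cN^{-\gamma}.\qquad\square$$
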